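# A short proof of selection consistency for two-stage SCAD estimation of gene-environment interactions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Zhong and Cui proposed a two-stage spline estimator with the SCAD penalty that classifies genetic effects as varying, constant or zero. Their main theorem states that the classification is consistent and that the varying effects are estimated at the optimal rate. We give a short, self-contained proof in their setting: a fixed number of predictors, Hölder smooth coefficients, a regular design, errors of finite variance, and suitably tuned knots and penalties. One deterministic lemma, proved with the triangle inequality, handles both stages. It shows that with probability tending to one each stage has a unique global minimizer, which is an ordinary least squares fit. For bounded predictors we also find the exact condition under which the constant effects have the oracle normal limit. This condition does not follow from the original assumptions.

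**Key words:** Exact penalty; Oracle estimator; SCAD penalty; Varying-coefficient model

## 1 Introduction

The effect of a genetic variant on a disease trait may change with an environmental exposure. When the exposure is continuous, such a gene-environment (G×E) interaction can be described by letting the coefficient of the variant be a function of the exposure. A varying function indicates interaction, a nonzero constant indicates a main effect only, and zero indicates no effect. Wu, Zhong and Cui [1, 2] separate these cases by combining the two-stage scheme of Tang et al [3] with the SCAD penalty of Fan and Li [4]. Their main result, Theorem 1 of [1], gives selection consistency and the optimal convergence rate.

Results of this kind are usually proved in one of two ways. The first follows [4]. It locates a local minimizer in a shrinking ball, then proves sparsity by examining derivatives in that ball. This is done once for each stage in [1]. Cheng et al [5] also study a local minimizer, for a related group SCAD criterion.

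The second way identifies the penalized estimator with the oracle least squares fit. Kim et al [6] did so for the global SCAD minimizer in linear models, Huang et al [7] for a concave group penalty, Xue and Qu [8] for varying coefficients with a truncated $L_1$ penalty, and Fan et al [9] for the output of the local linear approximation. These arguments typically bound the scores of the inactive variables at the oracle fit. Global optimality then comes from convexity or from a further comparison. A recent direct comparison, in fixed dimension and for another penalty, is that of Yüzbaşı [10], who uses score bounds and a case distinction on the size of the coefficients. Convexity is not available for the criterion of [1], because the B-spline Gram matrix has eigenvalues tending to zero while the concavity of SCAD stays fixed.

We take the aim of an exact oracle identity from this second group, of which [6, 8] are the closest in conclusion and [10] in method. We reach it by comparing distances alone. The penalty is handled by one paragraph of Euclidean geometry (Lemma 1), with no score bounds, optimality conditions, preliminary local minimizer or case distinction. The only probabilistic input concerns unpenalized least squares. It is proved in full from two second-moment calculations (Lemma 2), without exponential inequalities or the stability theorem for B-spline bases.

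Section 2 defines the estimator and states the results, and Section 3 discusses their scope. All proofs are in the Appendix.

## 2 Statistical Method

### 2.1 Varying-coefficient model with SCAD penalty

Let $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,Z)$, where $Z\in[0,1]$, $X=(1,X_1,\dots,X_d)^T$ and

$$Y=X^T\beta(Z)+\varepsilon,\qquad E(\varepsilon\mid X,Z)=0,\qquad \operatorname{Var}(\varepsilon\mid X,Z)=\sigma^2<\infty. \tag{1}$$

As in the theory of [1], $d$ and $\beta=(\beta_0,\dots,\beta_d)^T$ are fixed. The functions $\beta_1,\dots,\beta_v$ are nonconstant, $\beta_{v+1},\dots,\beta_c$ are nonzero constants, and $\beta_{c+1},\dots,\beta_d$ vanish. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

Each $\beta_j$ is fitted by a spline of degree $p$ with $k_n$ simple interior knots, written as

$$g_j=\gamma_{j1}+\tilde B_j^T\gamma_{j*}.$$

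The basis $(1,\tilde B_j^T)$ comes from the normalized B-splines by a change of basis that [1] leaves unspecified. The penalty depends on its scale, and we allow any choice such that, for a constant $C_*\ge1$,

$$\|\tilde B_j^Tu\|_{L_2}\le C_*|u|\quad\text{for all }u. \tag{2}$$

Normalized B-splines are nonnegative and sum to one, so replacing one of them by the constant function gives (2) with $C_*=1$. The same holds if the others are then centered or orthonormalized.

The SCAD penalty $p_\lambda$, with a fixed parameter $a>2$, is defined by $p_\lambda(0)=0$ and $p_\lambda'(u)=\min\{\lambda,(a\lambda-u)_+/(a-1)\}$. We use only that it is continuous and nondecreasing, and that

$$p_\lambda(u)=\lambda u\ \text{ for }u\le\lambda,\qquad p_\lambda(u)=\bar p_\lambda:=(a+1)\lambda^2/2\ \text{ for }u\ge a\lambda. \tag{3}$$

### 2.2 The two-stage estimator

Let $\mathcal G_0$ be the space of all spline vectors $g=(g_0,\dots,g_d)^T$, and put $L(g)=n^{-1}\sum_i\{Y_i-X_i^Tg(Z_i)\}^2$. Stage 1 minimizes

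$$Q_1(g)=L(g)+\sum_{j=1}^dp_{\lambda_1}(|\gamma_{j*}|)$$

over $\mathcal G_0$. Let $\hat{\mathcal C}$ be the set of $j\ge1$ whose fitted function is constant. Stage 2 keeps these functions constant and minimizes

$$Q_2(g)=L(g)+\sum_{j\in\hat{\mathcal C}}p_{\lambda_2}(|\gamma_{j1}|).$$

The result is $\hat\beta$. Up to a factor $n$, these are the criteria (B.1) and (B.3) analyzed in [1].

We compare the two stages with unpenalized fits. Define

$$\mathcal G_1=\{g\in\mathcal G_0: g_j\text{ is constant for }j>v\},\qquad \mathcal G_2=\{g\in\mathcal G_1: g_j=0\text{ for }j>c\},$$

and let $g^{(t)}$ minimize $L$ over $\mathcal G_t$, for $t=0,1,2$. Thus $g^{(2)}$ is the oracle estimator.

### 2.3 Asymptotic Results

We use the following conditions.

**(A1)** For $j\le v$, the derivative of $\beta_j$ of order $r_1$ is Hölder continuous with exponent $r_2\in(0,1]$, and $r=r_1+r_2$ satisfies $3/2\le r\le p+1$.

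**(A2)** The density of $Z$ is bounded away from zero and infinity on $[0,1]$.

**(A3)** The eigenvalues of $E(XX^T\mid Z=z)$ are bounded away from zero and infinity uniformly in $z$, and $E|X|^4<\infty$.

**(A4)** For each $j$, the ratio of the longest to the shortest knot interval is bounded.

**(A5)** $k_n^{1/2}\max(\lambda_1,\lambda_2)\to0$ and $n^{1/2}k_n^{-1}\min(\lambda_1,\lambda_2)\to\infty$.

These are the assumptions of [1], with a fourth moment in place of the bounded design used there. Its conditions (A6) and (A7) on derivatives of the penalty are not needed. Two conventions are made explicit. The degree satisfies $p+1\ge r$, as the approximation order $k_n^{-r}$ in [1] requires. Also, $n^{1/(2r+1)}$ is the exact order of $k_n$, since an upper bound alone would allow a bias that does not vanish.

**Theorem 1.** *Assume (A1)–(A5) and $k_n\asymp n^{1/(2r+1)}$. With probability tending to one, the two stages have the unique global minimizers $g^{(1)}$ and $g^{(2)}$, so that $\hat\beta=g^{(2)}$. Moreover:*

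1. *With probability tending to one, $\hat\beta_j$ is nonconstant for $1\le j\le v$, a nonzero constant for $v<j\le c$, and zero for $c<j\le d$.*
2. *$\|\hat\beta_j-\beta_j\|_{L_2}=O_p(n^{-r/(2r+1)})$ for $j=0,\dots,v$.*

Statements 1 and 2 contain Theorem 1 of [1]. The proof there concerns local minimizers near the truth. Part (C) of our proof shows that those are the same estimators, with probability tending to one.

We next turn to the constants $\beta^*=(\beta_{v+1},\dots,\beta_c)^T$. Put $X_{(v)}=(1,X_1,\dots,X_v)^T$, $X_{(c)}=(X_{v+1},\dots,X_c)^T$ and

$$H(z)=E(X_{(v)}X_{(v)}^T\mid Z=z)^{-1}E(X_{(v)}X_{(c)}^T\mid Z=z),\qquad W=X_{(c)}-H(Z)^TX_{(v)}.$$

By (A3), $H$ is bounded and $\Sigma=E(WW^T)$ is positive definite. Let $\mathcal V_n$ be the space of random variables $X_{(v)}^Tu(Z)$, with $u$ a vector of splines. Let $R_n$ be the residual of $X_{(v)}^T(\beta_0,\dots,\beta_v)^T(Z)$ after $L_2(P)$ projection onto $\mathcal V_n$, and set $b_n=\sqrt n\,E(X_{(c)}R_n)$.

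**Theorem 2.** *Under the conditions of Theorem 1, with $c>v$ and $X$ bounded,*

$$\sqrt n(\hat\beta^*-\beta^*)\xrightarrow{d}N(0,\sigma^2\Sigma^{-1})$$

*if and only if $b_n\to0$. This condition holds if $H$ is Hölder continuous with exponent greater than $1/2$, in particular if $X$ and $Z$ are independent. It can fail when $H$ is only continuous.*

Theorem 2 of [1] asserts a normal limit with no such condition. The example at the end of the Appendix shows that one is needed.

## 3 Discussion

The proof uses the flat part of the SCAD penalty to remove the true signals from the comparison, and the linear part to make the remaining blocks exactly zero. Condition (A5) enters only through $\lambda_t\to0$ and $n^{r/(2r+1)}\lambda_t\to\infty$ for $t=1,2$. Theorem 1 therefore holds in this wider range, which is analogous to the range in [5].

Like the proofs in [1], ours concern minimizers of the two criteria, with fixed $d$ and deterministic tuning. They do not address numerical convergence of the local quadratic approximation or tuning by BIC.

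## Appendix: Technical Proofs

### Notation and lemmas

Put $\rho_n=n^{-r/(2r+1)}$, so that $\rho_n\asymp k_n^{-r}\asymp(k_n/n)^{1/2}$. For a vector of functions $g$, let

$$\|g\|^2=\sum_j\|g_j\|_{L_2}^2,\qquad \|g\|_n^2=\frac1n\sum_i\{X_i^Tg(Z_i)\}^2,\qquad \|g\|_P^2=E\{X^Tg(Z)\}^2.$$

By (A2) and (A3), $\|g\|_P\asymp\|g\|$. The letter $C$ denotes constants that do not depend on $n$.

The first lemma is deterministic. Its first step localizes the minimizer through the boundedness of the penalty, as in Huang and Xie [11]. Its last step adapts the exact penalization principle of Clarke [12].

**Lemma 1.** *Let $N_j$, $j\in J$, be at most $d$ seminorms on a finite-dimensional inner product space $(\mathcal G,\|\cdot\|_n)$. For a subset $I\subset J$, put $S=\sum_{j\in I}N_j$ and $M=\{g:S(g)=0\}$. Let $y\in\mathcal G$ have projection $y^o$ onto $M$, and put $e=\|y-y^o\|_n$. Suppose that for some $K\ge1$:*

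*(a) $\operatorname{dist}(g,M)\le KS(g)$ for all $g$;*

*(b) $N_j(g)>a\lambda$ for all $j\in J\setminus I$ whenever $\|g-y\|_n^2\le d\bar p_\lambda$;*

*(c) $2Ke<\lambda$.*

*Then $y^o$ is the unique global minimizer of $F(g)=\|g-y\|_n^2+\sum_{j\in J}p_\lambda(N_j(g))$.*

*Proof.* Since $F$ is continuous and coercive, it has a minimizer. Let $g$ be any minimizer, and write $\delta=\|g-y\|_n$ and $S=S(g)$. We have $\delta^2\le F(g)\le F(y)\le d\bar p_\lambda$. By (b), the penalties indexed by $J\setminus I$ take their largest possible value at $g$, so they can be dropped from both sides of $F(g)\le F(y^o)$. As $p_\lambda(u)\ge\lambda\min(u,\lambda)$, this leaves

$$\delta^2+\lambda\min(S,\lambda)\le e^2.$$

Hence $\delta\le e$, and the minimum equals $S$ because $e<\lambda$. The triangle inequality and (a) give $e=\operatorname{dist}(y,M)\le\delta+KS$. Therefore

$$\lambda S\le(e+\delta)(e-\delta)\le2eKS.$$

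By (c), $S=0$. So $g$ lies in $M$ within distance $e$ of $y$, which forces $g=y^o$. □

The second lemma is standard, and we prove it so that nothing is left to citation. The norm comparison is the argument of Newey [13], and the approximation step is that of de Boor [14].

**Lemma 2.** *Under the conditions of Theorem 1, there is a constant $\kappa\ge1$ such that, with probability tending to one,*

$$\kappa^{-1}\|g\|\le\|g\|_n\le\kappa\|g\|\quad\text{for all }g\in\mathcal G_0. \tag{4}$$

*Moreover, $\|g^{(t)}-\beta\|=O_p(\rho_n)$ for $t=0,1,2$.*

*Proof.* *Norms.* A polynomial $q$ of degree at most $p$ on an interval of length $\ell$ satisfies $\sup q^2\le C\ell^{-1}\int q^2$, by rescaling and the equivalence of norms in dimension $p+1$. By (A4), it follows that $\sup_z|g(z)|^2\le Ck_n\|g\|_P^2$ on $\mathcal G_0$. Take a $\|\cdot\|_P$-orthonormal basis $\phi_1,\dots,\phi_m$ of $\mathcal G_0$, where $m=O(k_n)$, and put $\xi=(X^T\phi_l(Z))_{l\le m}$. Then

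$$|\xi|=\sup_{g\in\mathcal G_0,\ \|g\|_P=1}|X^Tg(Z)|\le Ck_n^{1/2}|X|. \tag{5}$$

The matrix $\Gamma=n^{-1}\sum_i\xi_i\xi_i^T$ represents $\|\cdot\|_n^2$ in this basis and has mean $\mathrm{Id}$. Thus (4) follows from

$$E|\Gamma-\mathrm{Id}|^2\le n^{-1}E|\xi|^4=O(k_n^2/n)\to0.$$

*Approximation.* Let $\Delta=O(k_n^{-1})$ be $p+1$ times the length of the longest knot interval. For $q\le p$, let $E_q(f)$ be the uniform distance from $f$ to the splines of degree $q$. The B-splines $B_l$ of degree $q$ are nonnegative, sum to one, and have supports of length at most $\Delta$. Approximating $f$ by $\sum_lf(z_l)B_l$, with $z_l$ in the support of $B_l$, gives

$$E_q(f)\le\sup_{|z-z'|\le\Delta}|f(z)-f(z')|. \tag{6}$$

Subtracting from $f$ a primitive of a spline of degree $q-1$ does not change $E_q(f)$. So (6) also gives $E_q(f)\le\Delta E_{q-1}(f')$. Apply this $r_1\le p$ times, and then (6), to obtain $E_p(\beta_j)\le C\Delta^r$ for $j\le v$. The other coefficients are represented exactly. Hence some nonrandom $s\in\mathcal G_2$ satisfies $\|s-\beta\|=O(\rho_n)$.

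*Rate.* Since $s\in\mathcal G_t$, the vector $(X_i^T(g^{(t)}-s)(Z_i))_{i\le n}$ is the projection of $(\varepsilon_i+X_i^T(\beta-s)(Z_i))_{i\le n}$ onto a subspace of dimension at most $m$ that depends only on the design. By (1),

$$E\|g^{(t)}-s\|_n^2\le\sigma^2m/n+\|\beta-s\|_P^2=O(\rho_n^2).$$

Markov's inequality and (4) finish the proof. □

### Proof of Theorem 1

**(A) The two minimization problems.** For $t=1,2$, consider $Q_t$ on $\mathcal G_{t-1}$, taking $\hat{\mathcal C}=\{v+1,\dots,d\}$ in $Q_2$ for now. We work on the event (4), where $\|\cdot\|_n$ is an inner product norm. By Pythagoras' theorem,

$$L(g)=L(g^{(t-1)})+\|g-g^{(t-1)}\|_n^2,\qquad g\in\mathcal G_{t-1}.$$

Up to an additive constant, $Q_t$ is therefore the function $F$ of Lemma 1, with $\lambda=\lambda_t$, $y=g^{(t-1)}$, $M=\mathcal G_t$, $y^o=g^{(t)}$ and the choices below. The last column names the functions on which the penalty vanishes.

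| $t$ | $J$ | $I$ | $N_j(g)$ | $T$ |
|---|---|---|---|---|
| 1 | $1,\dots,d$ | $v+1,\dots,d$ | $\lvert\gamma_{j*}\rvert$ | the constants |
| 2 | $v+1,\dots,d$ | $c+1,\dots,d$ | $\lvert\gamma_{j1}\rvert$ | $\{0\}$ |

In both rows, $\operatorname{dist}_{L_2}(\beta_j,T)>0$ for $j\in J\setminus I$. Also, by (2) for $t=1$ and trivially for $t=2$,

$$\operatorname{dist}_{L_2}(g_j,T)\le C_*N_j(g),\qquad j\in J,\ g\in\mathcal G_{t-1}. \tag{7}$$

The three conditions of Lemma 1 hold with probability tending to one:

(a) Replacing each $g_j$, $j\in I$, by its nearest element of $T$ gives a point of $\mathcal G_t$. By (4) and (7), we can take $K=\kappa C_*$.

(b) If $\|g-y\|_n^2\le d\bar p_\lambda$, then $\|g-\beta\|\le\kappa(d\bar p_\lambda)^{1/2}+\|y-\beta\|=o_p(1)$, uniformly in $g$. By (7), $C_*N_j(g)\ge\operatorname{dist}_{L_2}(\beta_j,T)-o_p(1)$, whereas $a\lambda\to0$.

(c) By Lemma 2 and (A5), $e\le\kappa\|g^{(t-1)}-g^{(t)}\|=O_p(\rho_n)=o_p(\lambda)$.

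So $g^{(t)}$ is the unique global minimizer of $Q_t$, with probability tending to one.

**(B) Selection and rate.** By Lemma 2, $g^{(1)}$ is consistent. With probability tending to one, its components $1,\dots,v$ are therefore nonconstant, and stage 1 does return $\hat{\mathcal C}=\{v+1,\dots,d\}$. Part (A) then gives $\hat\beta=g^{(2)}$. Statements 1 and 2 follow from $g^{(2)}\in\mathcal G_2$ and $\|g^{(2)}-\beta\|=O_p(\rho_n)$. This proves Theorem 1. □

**(C) Agreement with the estimator in [1].** The local minimizer $\hat g$ of $Q_t$ considered in [1] has coefficients within $O_p(n^{-1/2}k_n)=o_p(\lambda_t)$ of those of some $s\in\mathcal G_2$ with $\|s-\beta\|\to0$. Now $N_j(s)=0$ for $j\in I$, and by (7), $N_j(s)$ stays away from zero for $j\in J\setminus I$. So, with probability tending to one, $N_j(\hat g)<\lambda$ on $I$ and $N_j(\hat g)>a\lambda$ on $J\setminus I$.

Near such a point, $Q_t$ equals the convex function $\bar Q=L+\lambda S+\#(J\setminus I)\,\bar p_\lambda$, so $\hat g$ minimizes $\bar Q$ globally. By (b), the two functions also agree at $g^{(t)}$. Hence $Q_t(\hat g)\le Q_t(g^{(t)})$, and $\hat g=g^{(t)}$.

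Repeating either stage on the selected space $\mathcal G_2$ changes nothing. This is Lemma 1 with $\mathcal G=M=\mathcal G_2$, $y=g^{(2)}$ and $e=0$, where (b) is checked as before.

### Proof of Theorem 2

The decomposition below, with a bias bounded by a product of two approximation errors, is the usual one for partially linear series estimators; see Donald and Newey [15] and Ahmad et al [16]. By Theorem 1 we may take $\hat\beta=g^{(2)}$. Bold letters denote arrays of sample values with $n$ rows, and $\Pi$ is the projection in $\mathbb R^n$ onto the sample values of $\mathcal V_n$.

**(A) Expansion.** If $A=A_n(X,Z)$ is orthogonal to $\mathcal V_n$ in $L_2(P)$, then

$$|\Pi\mathbf A|^2=O_p(k_nEA^2). \tag{8}$$

To see this, form $\xi$ and $\Gamma$ as in Lemma 2 from an orthonormal basis of $\mathcal V_n$, and put $U=n^{-1/2}\sum_i\xi_iA_i$. Then $|\Pi\mathbf A|^2=U^T\Gamma^{-1}U$ and $|\Gamma-\mathrm{Id}|=o_p(1)$. By orthogonality, (5) and the boundedness of $X$, we have $E|U|^2=E(|\xi|^2A^2)\le Ck_nEA^2$.

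Let $D_n$ be the componentwise residual of $H(Z)^TX_{(v)}$ after $L_2(P)$ projection onto $\mathcal V_n$. By (6) and the density of continuous functions in $L_2$, $E|D_n|^2\to0$. Put $\Lambda=(\mathrm{Id}-\Pi)\mathbf X_{(c)}$. Since $E(WX_{(v)}^T\mid Z)=0$, (8) applies to the components of $W$, and

$$|\Lambda-\mathbf W|\le|\Pi\mathbf W|+|\mathbf D_n|=o_p(\sqrt n).$$

It follows that $\Sigma_n=\Lambda^T\Lambda/n\to\Sigma$ in probability. Computing the variance given the design also shows that $n^{-1/2}(\Lambda-\mathbf W)^T\boldsymbol\varepsilon=o_p(1)$.

The approximation step of Lemma 2 gives $ER_n^2=O(\rho_n^2)$. By Chebyshev's inequality and (8),

$$n^{-1/2}\mathbf X_{(c)}^T\mathbf R_n=b_n+O_p(\rho_n),\qquad n^{-1/2}|\mathbf X_{(c)}^T\Pi\mathbf R_n|=O_p(k_n^{1/2}\rho_n)=o_p(1).$$

The normal equations $\Lambda^T\Lambda(\hat\beta^*-\beta^*)=\Lambda^T(\boldsymbol\varepsilon+\mathbf R_n)$ now yield

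$$\Sigma_n\sqrt n(\hat\beta^*-\beta^*)=n^{-1/2}\sum_iW_i\varepsilon_i+b_n+o_p(1). \tag{9}$$

The first term on the right converges in distribution to $N(0,\sigma^2\Sigma)$. As $b_n$ is nonrandom, the stated limit holds exactly when $b_n\to0$.

**(B) The bias condition.** The variable $R_n$ is orthogonal to $W$ and to $\mathcal V_n$, so $b_n=\sqrt n\,E(D_nR_n)$. If $H$ is Hölder continuous with exponent $\alpha\in(1/2,1]$, then (6) gives $|b_n|\le C\sqrt n\,\rho_nk_n^{-\alpha}=O(k_n^{1/2-\alpha})\to0$.

For the counterexample, take $d=c=1$, $v=0$, $p=1$, $r=2$, equally spaced knots and $\lambda_1=\lambda_2=n^{-1/5}$. Let $\beta_0(z)=z^2$ and $\beta_1=1$. Let $Z$, $\eta$ and $\varepsilon$ be independent, with $Z$ uniform, $\eta$ a symmetric random sign and $\varepsilon$ standard normal. Set $X_1=H(Z)+\eta$ for a continuous function $H$. The matrix $E(XX^T\mid Z)$ has determinant one and bounded trace, so all our assumptions, and those of [1], hold.

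Here $R_n$ is a function of $Z$ that does not depend on $H$. It is a monic quadratic on each knot interval, so rescaling gives $\int_0^1|R_n|\ge C^{-1}k_n^{-2}$. The linear functionals

$$H\mapsto b_n=\sqrt n\int_0^1HR_n$$

on $C[0,1]$ therefore have norms at least $C^{-1}\sqrt n\,k_n^{-2}\asymp n^{1/10}$. By the uniform boundedness principle, $b_n$ is unbounded for some continuous $H$. For that $H$, (9) shows that $\sqrt n(\hat\beta^*-\beta^*)$ is not even bounded in probability. □
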